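# Sparse Cuts and Juntas for Matroids

Claude

*Autonomous unpublished manuscript*

We show that every sparse cut in the bases–exchange graph of a matroid is essentially decided by a bounded number of ground set elements. If a set $A$ of bases has at most $K|A|$ boundary edges, then changing at most $\varepsilon|A|$ bases turns it into a set that depends on only $\exp(\widetilde O(K^2/\varepsilon^2))$ elements. This extends Friedgut's junta theorem from the Boolean cube to all matroids, with no assumption of balance, symmetry or bounded marginals. We also extend Bourgain's junta theorem, with its optimal exponent $1/2$, to every distribution whose generating polynomial is log–concave. An example: in any graph, a property of spanning trees that is altered by $O(1)$ edge swaps on average is close to a property of $O(1)$ edges.

## 1 Introduction

Proving that a Markov chain mixes rapidly amounts to showing that its state space has no narrow bottleneck. For random walks on the bases of a matroid, the standard of comparison is the Boolean cube. Feder and Mihail [19] showed that the bases–exchange graph of a balanced matroid expands at least as well as the cube, and Jerrum and Son [25] obtained the corresponding bounds on spectral gap and log–Sobolev constant. The assumption of balance was later removed by Anari, Liu, Oveis Gharan and Vinzant [3] and by Cryan, Guo and Mousa [16]. These results determine how narrow a bottleneck can be. Here we ask what a bottleneck looks like.

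On the cube the answer is Friedgut's theorem [21]. A cut whose expansion is within a constant factor of the minimum is close to a *junta*, that is, a set determined by a bounded number of coordinates. Bourgain [9] reached the same conclusion from a much weaker hypothesis: noise of rate $\eta$ should affect membership with probability well below $\sqrt\eta$.

We prove both theorems for every matroid. There are three results.

- A set $A$ of bases with at most $K|A|$ boundary edges is within $\varepsilon|A|$ of a junta on $\exp(\widetilde O(K^2/\varepsilon^2))$ elements (Theorem 6.2 and Corollary 6.3).
- Under any distribution with a log–concave generating polynomial, a set whose noise sensitivity is $o(\sqrt{\eta/\log(1/\eta)})$ is close to a junta whose size depends only on $\eta$ (Theorem 5.3). The exponent $1/2$ is best possible.
- A set containing at most half of the bases, and invariant under a transitive group of automorphisms of a matroid on $m$ elements, has expansion $\Omega(\log m/(\log\log m)^2)$ (Theorem 6.4). Up to the $\log\log$ factors, this is the bound of Kahn, Kalai and Linial [26].

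To see what the first result says, consider the natural walk on the spanning trees of a graph with $n$ vertices and $m$ edges, which proposes to swap a random edge of the graph with a random edge of the tree. Every set containing at most half of the trees has conductance $\Omega(1/mn)$. We find that a set attaining this order is close to one described by a bounded list of edges. The length of the list does not depend on the size, degrees or geometry of the graph.

The usual proof of Friedgut's theorem needs a hypercontractive noise operator that commutes with discrete derivatives. Matroids offer no such commutation, since one exchange changes which other exchanges are available. Moreover, the natural noise operator, which deletes some elements and completes the rest to a random basis, is not uniformly hypercontractive. We therefore work with a noisy copy of the basis, which restores hypercontractivity and retains log–concavity. We then use log–concavity in place of commutation.

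Section 2 contains definitions and a discussion of earlier work. Section 3 introduces the distributions we consider and proves a hypercontractive inequality for them. Sections 4 and 5 each prove a junta theorem: the first gives the smaller junta, and the second the optimal exponent. Section 6 applies the results to matroids.

## 2 Noise sensitivity and juntas

Throughout, $S$ is a finite ground set, $\mu$ is a probability distribution on its subsets, and $X$ is a sample from $\mu$. We write $X_e$ for the indicator of $e\in X$, and $U+e$ and $U-e$ for $U\cup\{e\}$ and $U\setminus\{e\}$. The letter $C$ denotes an absolute constant that may change from line to line.

Let $f:2^S\to\{0,1\}$. A *$J$–junta* is a $\{0,1\}$–valued function of $X\cap J$. We measure the distance from $f$ to the $J$–juntas by
$$\mathrm{dist}_J(f)=\mathbb E\,\mathrm{Var}(f(X)\mid X\cap J).$$
Rounding $\mathbb E[f\mid X\cap J]$ gives a $J$–junta that differs from $f$ with probability at most $2\,\mathrm{dist}_J(f)$.

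The *$\eta$–noisy copy* of $X$ is the set $Z$ obtained by flipping the membership of each element independently with probability $\eta$. The *noise sensitivity* of $f$ is
$$\mathrm{NS}_\eta(f)=\mathbb E\,\mathrm{Var}(f(X)\mid Z).$$
This is half the probability that $f(X)\ne f(X')$, where $X'$ is a fresh sample from the law of $X$ given $Z$. If $\mu$ is uniform on $2^S$, then $X'$ is obtained from $X$ by independent flips of probability $2\eta(1-\eta)$, and we recover the usual notion.

For the cube, the sharp form of Bourgain's bound is due to Kindler, Kirshner and O'Donnell [27]. For uniform matroids, Friedgut's theorem was proved by Wimmer [31] and Filmus [20], and the Kahn–Kalai–Linial theorem by O'Donnell and Wimmer [30]. These proofs use the action of the symmetric group. Influence inequalities are also known for semigroups that commute approximately with each derivative [15, 13], and for rapidly mixing Markov random fields with bounded degrees and marginals [28]. On high–dimensional expanders, sets with small boundary are known to have increased density in some link [5, 23, 24], which is a different conclusion from approximation by a junta.

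For bases–exchange graphs, Montenegro and Son [29] proved the edge–isoperimetric inequality of the cube under the assumption of balance. Ercan [18] recently proved it for all matroids and classified the cases of equality, which come from direct summands consisting of two parallel elements. We know of no earlier description of the cuts of bounded expansion, even for graphic matroids.

## 3 Strongly log–concave distributions

Call $\mu$ *strongly log–concave* (SLC) if its generating polynomial
$$P_\mu(z)=\sum_{U\subseteq S}\mu(U)\prod_{e\in U}z_e$$
is log–concave on the positive orthant. We do not assume that the sets in the support have equal size. The following facts are standard; inequality (3) is a form of entropic independence [2].

**Lemma 3.1** *The SLC property is preserved by:*

*(a) external fields, that is, reweighting by $\prod_{e\in U}\lambda_e$ with $\lambda_e>0$;*

*(b) conditioning on the presence or absence of an element, and then removing it from the ground set;*

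*(c) reporting each element $e$ independently, with probability $\alpha_e$ if it is absent and $\beta_e\ge\alpha_e$ if it is present.*

*Moreover, if $\mu$ is SLC with marginals $p_e=\mathbb EX_e$, then*
$$\log P_\mu(z)\le\sum_ep_e(z_e-1),\tag{1}$$
$$\mathrm{Var}\Big(\sum_ea_eX_e\Big)\le\sum_ep_ea_e^2,\qquad \sum_e\frac{\mathrm{Cov}(F,X_e)^2}{p_e}\le\mathrm{Var}(F)\tag{2}$$
*for all $a$ and $F$. If $F>0$, $\mathbb EF=1$ and $x_e=\mathbb E[F\mid e\in X]$, then*
$$\sum_ep_e(x_e\log x_e-x_e+1)\le\mathbb E[F\log F].\tag{3}$$
*Terms with $p_e=0$ are omitted.*

*Proof.* Operation (a) rescales the variables, and (b) is a limit of (a). Operation (c) produces the polynomial
$$P_\mu(w)\prod_e(1-\alpha_e+\alpha_ez_e),\qquad w_e=\frac{1-\beta_e+\beta_ez_e}{1-\alpha_e+\alpha_ez_e}.$$
This is log–concave because $w_e$ is concave in $z_e$, while $\log P_\mu$ is concave and non–decreasing.

Inequality (1) compares $\log P_\mu$ with its tangent plane at the all–ones vector. The first inequality in (2) says that the Hessian there is negative semidefinite. The second follows by taking $a_e=\mathrm{Cov}(F,X_e)/p_e$ and applying Cauchy–Schwarz. Finally, the variational formula for entropy gives $\mathbb E[F\log F]\ge\sum_ep_ex_e\log x_e-\log P_\mu(x)$, so (3) follows from (1). □

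We shall often expose a sample gradually, as in the negative–fields localisation of Chen and Eldan [12]. Let $Z$ have an SLC law $\nu$. Give each element an independent exponential clock of rate 1, and *reveal* an element of $Z$ when its clock rings.

Suppose the clock of each element $e$ has run for time $t_e$, and let $Y$ be the revealed set. Given the history, the hidden set $H=Z\setminus Y$ has law proportional to $\nu(Y\cup H)\prod_{e\in H}e^{-t_e}$. This law is SLC, so (1)–(3) apply to it. In this context we write $p_e=\Pr(e\in H\mid Y)$. While its clock runs, $e$ is revealed at rate $p_e$. When it is revealed, the martingale $\mathbb E[F(Z)\mid Y]$ jumps by $\mathrm{Cov}(F,Z_e\mid Y)/p_e$. By the *drift* of a process we mean its expected rate of change given the history.

Call $\nu$ *$a$–tolerant*, for $0<a\le1$, if $\nu(U+e)\ge a\,\nu(U)$ for all $U$ and $e\notin U$. In that case
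$$p_e\ge ae^{-t_e}/2\qquad\text{for every }e\notin Y.\tag{4}$$
If $\mu$ is SLC and $0<\eta\le1/2$, then the law of the $\eta$–noisy copy is SLC, is $\eta$–tolerant and has full support.

The next proof uses a varying exponent, in the manner of Gross [22].

**Lemma 3.2** *Let $\nu$ be SLC and $a$–tolerant. Obtain $Y$ from $Z\sim\nu$ by deleting elements independently, each with probability at least $\rho>0$. Put $\Lambda=\log(3/(a\rho))$ and $q=2+\rho/(6\Lambda)$. Then, for every real function $\phi$,*
$$\|\mathbb E[\phi(Z)\mid Y]\|_q\le\|\phi(Z)\|_2.$$

*Proof.* We may assume that $\phi>0$. By Jensen's inequality we may also assume that all deletion probabilities equal $\rho$. Then $Y$ is the set revealed by time $T=\log(1/\rho)$. Write $\mathbb E_t$ for conditional expectation at time $t$, and define
$$b(t)=\frac{b_0e^t}{1-6\Lambda b_0e^t},\qquad b_0=\frac{\rho}{12\Lambda}.$$
On $[0,T]$ we have $b'=b(1+6\Lambda b)$ and $\Lambda b\le1/6$. Let $\beta=1+b$ and $Q=2\beta(0)\ge q$, and consider
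$$\Psi_t=(\mathbb E_t\phi^{Q/\beta})^{\beta}.$$

Put $F=\phi^{Q/\beta}/\mathbb E_t\phi^{Q/\beta}$ and $x_e=\mathbb E_t[F\mid e\in H]$. The drift of $\Psi_t$, divided by $\Psi_t$, is
$$-b'\,\mathbb E_t[F\log F]+\sum_ep_e\big(x_e^\beta-1-\beta(x_e-1)\big).$$
By (4), $x_e\le1/p_e\le e^\Lambda$. For $0<x\le e^\Lambda$, a comparison of second derivatives gives
$$x^\beta-1-\beta(x-1)\le b(1+b)e^{\Lambda b}(x\log x-x+1).$$
Since $(1+b)e^{\Lambda b}\le1+6\Lambda b$, inequality (3) shows that the drift is non–positive. As $Q/\beta(T)\ge1$, we conclude that
$$\mathbb E(\mathbb E_T\phi)^Q\le\mathbb E\Psi_T\le\Psi_0=\|\phi\|_2^Q.\qquad\square$$

## 4 Small juntas for strongly log–concave distributions

The aim of this section is Theorem 4.6. The idea is to show that the derivatives of a smoothed version of $f$ cannot concentrate on rare events, whereas the derivatives of a nearly Boolean version of $f$, in all but a few directions, are supported on such events.

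Let $\nu$ be an SLC distribution of full support. Norms and inner products are those of $L^2(\nu)$. Define
$$D_e\phi(U)=\phi(U)-\phi(U-e),\qquad \mathcal D(\phi)=\sum_e\|D_e\phi\|^2.$$
The operators $D_e$ commute, $D_e^2=D_e$, and $D_e\phi(U)=0$ when $e\notin U$. Given rates $c_e>0$, let
$$L=\sum_ec_eD_e^*D_e.$$
Then $-L$ generates the reversible Markov chain that deletes $e$ at rate $c_e$, and adds $e$ to $U$ at rate $c_e\nu(U+e)/\nu(U)$.

We begin with an inequality of Bochner type. The method for chains of this kind is due to Boudou, Caputo, Dai Pra and Posta [8]; see [14, 11] for its use with log–concave polynomials. We need to retain the second derivatives, as is done in the continuous setting in [6].

**Lemma 4.1** *For every $\phi$ and all positive rates,*
$$\sum_{e,j}c_ec_j\|D_jD_e\phi\|^2\le\|L\phi\|^2.\tag{5}$$
*Consequently $\mathrm{Var}_\nu(\phi)\le\mathcal D(\phi)$.*

*Proof.* Put $u_e=c_eD_e\phi$. Then $L\phi=F-G$, where
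$$F(U)=\sum_{e\in U}u_e(U),\qquad G(U)=\sum_{e\notin U}\frac{\nu(U+e)}{\nu(U)}u_e(U+e).$$
Condition $\nu$ on containing $U$. The resulting polynomial on $S\setminus U$ is log–concave. Evaluating the Hessian of its logarithm at $0$ gives
$$\nu(U)\sum_{e\ne j}\nu(U+e+j)a_ea_j\le\Big(\sum_e\nu(U+e)a_e\Big)^2,$$
where $e$ and $j$ range over $S\setminus U$. Let $\sum'$ denote summation over ordered pairs of distinct elements of $Z\sim\nu$. Then
$$\begin{aligned}
\|G\|^2&\ge\mathbb E{\sum}'u_e(Z-j)\,u_j(Z-e),\\
\langle F,G\rangle&=\mathbb E{\sum}'u_e(Z-j)\,u_j(Z),\\
\|F\|^2&=\sum_e\|u_e\|^2+\mathbb E{\sum}'u_e(Z)\,u_j(Z).
\end{aligned}$$
Hence $\|F-G\|^2\ge\sum_e\|u_e\|^2+\sum_{e\ne j}\langle D_ju_e,D_eu_j\rangle$, which is (5).

With unit rates, the terms $e=j$ give $\langle\phi,L\phi\rangle\le\|L\phi\|^2$. Thus every non–zero eigenvalue of $L$ is at least 1. The chain is irreducible, so the variance bound follows. □

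The next two lemmas limit the concentration of a function on a rare event.

**Lemma 4.2** *Suppose that $\nu$ is also $a$–tolerant. Let $0<\rho\le1$ and $\Lambda=\log(3/(a\rho))$. For every function $\phi$ and event $R$,*
$$\|\phi\mathbf 1_R\|\le\sqrt{\rho\,\mathcal D(\phi)}+\nu(R)^{\rho/(26\Lambda)}\|\phi\|.$$

*Proof.* Obtain $Y$ from $Z$ by deleting each element with probability $\rho$, and put $\bar\phi=\mathbb E[\phi\mid Y]$. Lemma 4.1, applied to the law of the hidden set, gives
$$\|\phi-\bar\phi\|^2\le\mathbb E\sum_{e\in Z\setminus Y}(D_e\phi(Z))^2=\rho\,\mathcal D(\phi).$$
By Hölder's inequality and Lemma 3.2, $\|\bar\phi\mathbf 1_R\|\le\nu(R)^{1/2-1/q}\|\phi\|$. Finally, $1/2-1/q\ge\rho/(26\Lambda)$. □

The second is a discrete version of a Gagliardo–Nirenberg interpolation inequality known for diffusions [1].

**Lemma 4.3** *Let $0\le\phi\le1$ and $\omega=\big(\sum_ec_e(D_e\phi)^2\big)^{1/2}$. Then $\|\omega^2\|\le4\|L\phi\|$.*

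*Proof.* Write $B=\|L\phi\|$. By the triangle inequality and (5), $\sum_ec_e\|D_e\omega\|^2\le B^2$. The product rule
$$D_e(\omega^2\phi)(U)=\omega(U)^2D_e\phi(U)+\phi(U-e)D_e(\omega^2)(U)$$
gives
$$\|\omega^2\|^2=\sum_ec_e\langle\omega^2D_e\phi,D_e\phi\rangle\le\langle\omega^2\phi,L\phi\rangle+\sum_ec_e\big\langle|D_e(\omega^2)|,|D_e\phi|\big\rangle.$$
Now $|D_e(\omega^2)|\le2\omega|D_e\omega|+|D_e\omega|^2$ and $|D_e\phi|\le1$. By Cauchy–Schwarz, $\|\omega^2\|^2\le3B\|\omega^2\|+B^2$, and the claim follows. □

For the rest of the section, $\mu$ is an arbitrary SLC distribution, $f$ is $\{0,1\}$–valued and $0<\eta\le1/8$. Let $Z$ be the $\eta$–noisy copy of $X$, let $\nu$ be its law, and put
$$g(Z)=\mathbb E[f(X)\mid Z],\qquad K=\mathrm{NS}_\eta(f)/\eta,\qquad\kappa=\eta^{1/3}.$$
Note that $\mathbb E[g(1-g)]=\mathbb E(f-g)^2=\eta K$.

**Lemma 4.4** $\mathcal D(g)\le K$.

*Proof.* Given $Z=U$, the law $\pi$ of $X$ is obtained from $\mu$ by an external field, so it is SLC. For $e\notin U$,
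$$\frac{\Pr(Z=U+e\mid X)}{\Pr(Z=U\mid X)}=\frac\eta{1-\eta}+\gamma X_e,\qquad\text{where }\gamma=\frac{1-\eta}\eta-\frac\eta{1-\eta}\le\frac1\eta.$$
Therefore $w_e=\nu(U+e)/\nu(U)$ is at least $\gamma\,\mathbb E_\pi X_e$, and $D_eg(U+e)=\gamma\,\mathrm{Cov}_\pi(f,X_e)/w_e$. By (2),
$$\sum_{e\notin U}w_e\,(D_eg(U+e))^2\le\gamma\,\mathrm{Var}_\pi(f).$$
Average over $U\sim\nu$. □

The following lemma is the main step.

**Lemma 4.5** *There is an absolute constant $C_0\ge1$ with the following property. Let $J\subseteq S$, and put $\rho=\kappa$ if $J$ is empty and $\rho=\kappa^2$ otherwise. If*
$$\|D_eg\|^2\le\exp\big(-C_0\rho^{-1}\log^2(1/\kappa)\big)\qquad\text{for all }e\notin J,$$
*then $\mathrm{dist}_J(f)\le C\kappa K$.*

*Proof.* Let $\theta$ be 0 on $[0,1/3]$, 1 on $[2/3,1]$, and linear in between. Put $h=\theta(g)$. Since $\theta$ is 3–Lipschitz and $\theta(f)=f$,
$$\mathcal D(h)\le9K,\qquad\mathbb E(f-h)^2\le9\eta K.\tag{6}$$
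The function $D_eh$ vanishes outside $R_e\cup R$, where
$$R_e=\{|D_eg|\ge1/6\},\qquad R=\{1/6\le g\le5/6\}.$$
Markov's inequality gives $\nu(R)\le8\eta K$ and $\nu(R_e)\le36\|D_eg\|^2$.

Choose the rates $c_e=\kappa$ for $e\in J$ and $c_e=1$ for $e\notin J$, and let $\phi=(1+L)^{-1}h$. This resolvent is a Markov operator, so $0\le\phi\le1$. Set
$$V=\langle h,L\phi\rangle=\|L\phi\|^2+\sum_ec_e\|D_e\phi\|^2.$$
Apply Lemma 4.1 conditionally on $Z\cap J$. Since $h-\phi=L\phi$, we obtain $\mathbb E\,\mathrm{Var}(h\mid Z\cap J)\le2V$. The set $Z\cap J$ is determined by $X\cap J$ and independent noise. Hence, by (6),
$$\mathrm{dist}_J(f)\le\mathbb E\,\mathrm{Var}(f\mid Z\cap J)\le4V+18\eta K.$$

It remains to show that $V\le C\kappa K$. We split the sum $V=\sum_ec_e\langle D_eh,D_e\phi\rangle$ according to whether $e\in J$. With $\omega$ as in Lemma 4.3, Cauchy–Schwarz and (6) give
$$V\le3\sqrt{\kappa KV}+3\sqrt K\bigg[\Big(\sum_{e\notin J}\|\mathbf 1_{R_e}D_e\phi\|^2\Big)^{1/2}+\|\omega\mathbf 1_R\|\bigg].\tag{7}$$

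For the first term in the brackets, use Lemma 4.2 with $a=\eta$. Here $\Lambda\le C\log(1/\kappa)$. Thus, for large enough $C_0$, we have $\nu(R_e)^{\rho/(26\Lambda)}\le\sqrt\kappa$ whenever $e\notin J$. Also, by (5),
$$\rho\sum_{e\notin J}\mathcal D(D_e\phi)\le\frac{\rho V}{\min_jc_j}=\kappa V.$$
The first term is therefore at most $2\sqrt{\kappa V}$. For the second term, Lemma 4.3 gives
$$\|\omega\mathbf 1_R\|\le\|\omega^2\|^{1/2}\nu(R)^{1/4}\le2V^{1/4}(8\kappa^3K)^{1/4}.$$
Substituting in (7),
$$V\le9(\kappa K)^{1/2}V^{1/2}+11(\kappa K)^{3/4}V^{1/4},$$
and so $V\le C\kappa K$. □

**Theorem 4.6** *Let $\mu$ be SLC, let $f$ be $\{0,1\}$–valued, and let $0<\eta\le1/8$. There is a set $J$ with*
$$|J|\le\exp\big(C\eta^{-2/3}\log^2(1/\eta)\big)\qquad\text{and}\qquad\mathrm{dist}_J(f)\le C\eta^{-2/3}\,\mathrm{NS}_\eta(f).$$

*Proof.* Let $J$ consist of the elements with $\|D_eg\|^2>\exp(-C_0\kappa^{-2}\log^2(1/\kappa))$. Lemma 4.4 gives $\sum_e\|D_eg\|^2\le1/\eta$, which bounds $|J|$. Now apply Lemma 4.5. □

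*Remark:* The slow rates on $J$ matter. We must show that $f$ hardly varies once $J$ is fixed, but the events $R_e$ may cease to be rare when we condition on $J$. Letting $J$ move slowly costs little, and allows Lemma 4.2 to be applied on the whole space.

## 5 The optimal noise exponent

Theorem 4.6 is informative when $\mathrm{NS}_\eta(f)\ll\eta^{2/3}$. We now replace $2/3$ by $1/2$, at the price of a larger junta. We first choose $J$ so that revealing any other element barely moves the conditional expectation of $f$. We then show that a martingale with such small jumps cannot settle quickly. This second step is inspired by the pathwise analysis of the cube by Eldan and Gross [17].

Let $\mu$ be SLC, let $f$ be $\{0,1\}$–valued, and suppose that $\eta$ is smaller than a suitable absolute constant. In this section $Z$ is the $(\eta/2)$–noisy copy of $X$, and $g(Z)=\mathbb E[f\mid Z]$. Put
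$$T=\log(2/\eta),\qquad s=\eta^8,\qquad\sigma=\eta^3.$$
Reveal $Z$ as in Section 3. Let $Y(J,u,t)$ be the revealed set when the clocks in $J$ have run for time $u$ and the others for time $t$. At any stage of the process, write
$$M=\mathbb E[g\mid Y],\qquad\psi_e=\mathrm{Cov}(g,Z_e\mid Y),\qquad\Sigma=\mathrm{Cov}(Z\mid Y).$$
Revealing $e$ changes $M$ by $\Delta_e=\psi_e/p_e$. For $e\in Y$ we set $\Delta_e=0$.

Suppose that the clock of each element $j$ runs at speed $v_j\in[0,1]$. Since $\psi_e$ is a martingale minus a product of two martingales,
$$\text{the drift of }\psi_e\text{ is }-\sum_j\Sigma_{ej}v_j\Delta_j.\tag{8}$$
By (2), $\Sigma\preceq\mathrm{diag}(p)\preceq I$ and $\sum_jp_j\Delta_j^2\le1/4$. Thus both $\psi$ and its drift have Euclidean norm at most $1/2$.

**Lemma 5.1** *There is a set $J$ with $|J|\le\exp(\eta^{-C})$ such that, for every $t\in[0,T]$, the jumps at $Y(J,T+2,t)$ satisfy*
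$$\mathbb E\max_{e\notin J}|\Delta_e|\le16\eta^6.$$

*Proof.* Let $\mathcal T$ be the set of multiples of $s$ in $[0,T+1]$, and let $\zeta=\exp(-s^{-3})$. Choose $J$ to maximise
$$\sum_{t\in\mathcal T}\big\|\mathbb E[g\mid Y(J,T+2+s,t)]\big\|_2^2-\zeta|J|.$$
Comparison with the empty set gives $|J|\le|\mathcal T|/\zeta\le\exp(\eta^{-C})$.

Consider adding an element $e\notin J$ to $J$. In the term indexed by $t$, this runs the clock of $e$ for at least one more unit of time. The indicator that $e$ is revealed during this period has conditional variance at most $1/4$. Its conditional covariance with $g$ has absolute value at least $|\psi_e|/2$. So the term increases by at least $\mathbb E\psi_e^2$. Maximality therefore gives
$$\mathbb E\psi_e^2\le\zeta\quad\text{at }Y(J,T+2+s,t),\qquad\text{for all }e\notin J\text{ and }t\in\mathcal T.\tag{9}$$

Now fix $t\in[0,T]$, and choose $t^+\in\mathcal T\cap[t+s,t+2s]$. Let
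$$Y=Y(J,T+2,t),\qquad Y^+=Y(J,T+2+s,t^+),$$
with corresponding vectors $\psi$ and $\psi^+$. Put $\bar\psi=\mathbb E[\psi^+\mid Y]$. By the bound on the drift, $\psi-\bar\psi$ has Euclidean norm at most $s$.

The law of $Y^+$ is SLC. It is $s^2$–tolerant because, given $X$, its elements are present independently, each with probability at least $(\eta/2)(1-e^{-s})\ge s^2$. Furthermore, $Y$ is obtained from $Y^+$ by independent deletions, each of probability at least $e^{-T-2}(1-e^{-s})\ge s^2$. Apply Lemma 3.2 with $a=\rho=s^2$. By (9) and the choice of $\zeta$,
$$\mathbb E\max_{e\notin J}|\bar\psi_e|^q\le\sum_{e\notin J}\|\psi_e^+\|_2^q\le\zeta^{(q-2)/2}\sum_e\|\psi_e^+\|_2^2\le s^q.$$
Hence $\mathbb E\max_{e\notin J}|\psi_e|\le2s$. By (4), every unrevealed $e\notin J$ has $p_e\ge\eta^2/8$, and the lemma follows. □

Fix this set $J$; we may assume that $J\ne S$. From now on we follow the process $Y(J,T+2,t)$ for $0\le t\le T$, and all sums and vectors are indexed by $S\setminus J$. The variance of the martingale $M_t$ accumulates at rate
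$$W_t=\sum_ep_e\Delta_e^2\le1/4.$$
To control $\sqrt{W_t}$ we use a variant of its dual formula that favours test vectors with small entries:
$$G_t=\max_{a\ne0}\frac{\sum_ea_e\psi_e}{\sqrt{N_t(a)}},\qquad N_t(a)=\sum_ep_ea_e^2+e^{-t}\sigma^{-2}\|a\|_\infty^2.$$
Taking $a=\Delta$ shows that $\sqrt{W_t}\le G_t+\|\Delta\|_\infty/\sigma$. By Lemma 5.1,
$$\mathbb E\sqrt{W_t}\le\mathbb EG_t+16\eta^3.\tag{10}$$

**Lemma 5.2** *For $0\le t\le T$,*
$$\mathbb EG_t\le e^{(T-t)/2}(\mathbb EG_T+2\eta^2).$$

*Proof.* Condition on the history up to time $t$, and fix a maximiser $a$ with $N_t(a)=1$. Then $\sum_ep_ea_e^2\le1$ and $\|a\|_\infty\le\sigma e^{T/2}$. Put $\ell=\sum_ea_eZ_e$. For $u\ge t$, let $A_u$ be the conditional covariance of $g$ and $\ell$ at time $u$, and write $N_u=N_u(a)$. Thus $A_t=G_t\ge0$. Since $x^{-1/2}\ge1-(x-1)/2$,
$$G_u\ge\frac{\max\{A_u,0\}}{\sqrt{N_u}}\ge A_u-\tfrac12G_t(N_u-1)-\tfrac12|A_u-A_t|\,|N_u-1|.\tag{11}$$
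We estimate the drifts of the three terms at $u=t$.

By (8), Cauchy–Schwarz and (2), the drift of $A_u$ is $-\sum_{e,j}a_e\Sigma_{ej}\Delta_j\ge-\sqrt{W_t}$.

Each $p_e$ is a martingale minus the indicator that $e$ has been revealed, so it has drift $-p_e$. Hence $N_u$ has drift $-1$.

Only jumps contribute to the drift of the last term. Let $\bar g$ and $\bar\ell$ denote $g$ and $\ell$ centred at time $t$. Revealing $j$ changes $A$ and $N$ by
$$\delta_jA=\frac{\mathrm{Cov}(\bar g\bar\ell,Z_j)-\Delta_j\mathrm{Cov}(\ell,Z_j)}{p_j},\qquad\delta_jN=\frac{\mathrm{Cov}(\sum_ea_e^2Z_e,Z_j)}{p_j}-a_j^2,$$
where all covariances are conditional. Since $|\bar g|\le1$ and $|\Delta_j|\le1$, inequalities (2) give
$$\sum_jp_j(\delta_jA)^2\le4,\qquad\sum_jp_j(\delta_jN)^2\le4\sum_ep_ea_e^4\le4\|a\|_\infty^2.$$
The last term in (11) thus has drift at least $-2\sigma e^{T/2}$.

Now take expectations and use (10). The continuous function $\mathbb EG_t$ has lower right derivative at least
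$$-\tfrac12\mathbb EG_t-16\eta^3-2\sigma e^{T/2}\ge-\tfrac12\mathbb EG_t-\eta^2.$$
It follows that $e^{t/2}(\mathbb EG_t+2\eta^2)$ is non–decreasing. □

**Theorem 5.3** *Let $\mu$ be SLC, let $f$ be $\{0,1\}$–valued, and let $0<\eta\le1/8$. There is a set $J$ with $|J|\le\exp(\eta^{-C})$ and*
$$\mathrm{dist}_J(f)\le C\sqrt{\frac{\log(1/\eta)}\eta}\,\big(\mathrm{NS}_\eta(f)+\eta^2\big).$$

*Proof.* The claim is trivial unless $\eta$ is small, so take $J$ from Lemma 5.1.

At time $T$, the revealed set reports each $X_e$ independently, with both error probabilities at most $\eta$. Further independent randomisation of each coordinate makes both probabilities exactly $\eta$. Hence
$$\mathbb E[M_T(1-M_T)]\le\mathrm{NS}_\eta(f).\tag{12}$$

Next we bound $G_T$. Condition on the history up to time $T$, take any $a$ with $N_T(a)=1$, and let $\bar\ell$ be the centred version of $\sum_ea_eZ_e$. By (1), $\mathbb E_Te^{\theta\bar\ell}\le e^{\theta^2}$ whenever $|\theta|\,\|a\|_\infty\le1$. Put $\lambda=4\sqrt{\log(1/\eta)}$. The values $\theta=\pm\lambda/2$ are admissible, and they give
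$$\mathbb E_T(|\bar\ell|-\lambda)_+\le2e^{-\lambda^2/4}=2\eta^4.$$
As $0\le g\le1$, we also have $\mathbb E_T|g-M_T|\le2M_T(1-M_T)$. Therefore
$$\sum_ea_e\psi_e=\mathbb E_T[(g-M_T)\bar\ell]\le2\lambda M_T(1-M_T)+2\eta^4.$$
With (12), this yields $\mathbb EG_T\le2\lambda\,\mathrm{NS}_\eta(f)+2\eta^4$.

At time 0, the revealed set is determined by $X\cap J$ and independent noise. So
$$\mathrm{dist}_J(f)\le\mathbb E[M_0(1-M_0)]=\mathbb E[M_T(1-M_T)]+\int_0^T\mathbb EW_t\,dt.$$
Since $W_t\le\sqrt{W_t}$, inequality (10) and Lemma 5.2 bound the integral by
$$2e^{T/2}(\mathbb EG_T+2\eta^2)+16T\eta^3.$$
Substitute $e^{T/2}=\sqrt{2/\eta}$, the bound on $\mathbb EG_T$, and (12). □

*Remark:* The exponent $1/2$ cannot be improved. The uniform distribution on $2^S$ is SLC. Under it, the majority function has noise sensitivity $O(\sqrt\eta)$, while its distance from the juntas of any fixed size tends to $1/4$ as $|S|\to\infty$.

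## 6 Application

Theorems 4.6 and 5.3 apply to the uniform distribution on the bases of any matroid, which is SLC [4, 10]. They also apply to the independent sets of a matroid, to the random cluster model with $0<q\le1$, and to strongly Rayleigh distributions (see [10]), in each case with arbitrary external fields. We now translate the noise hypothesis into a statement about the bases–exchange graph.

### 6.1 Exchanges and noise

Let $\mathcal B$ be the set of bases of a matroid of rank $n$ on the ground set $S$. Two bases are adjacent in the *bases–exchange graph* if their symmetric difference has size two. For $A\subseteq\mathcal B$, let $\partial A$ be the set of edges with exactly one end in $A$.

Let $\mu$ be an SLC distribution with support $\mathcal B$. The *average sensitivity* $I(f)$ is the expected number of neighbours $B$ of $X$ with $f(B)\ne f(X)$. If $\mu$ is uniform, then $I(\mathbf 1_A)=2|\partial A|/|\mathcal B|$.

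We use the following theorem of [3]. For an SLC distribution $\pi$ on sets of size $n$, consider the walk that deletes a uniformly random element and then moves to a superset of size $n$ with probability proportional to $\pi$. This walk has spectral gap at least $1/n$. Its stationary flow from $B$ to a neighbour $B'$ is at most $\min\{\pi(B),\pi(B')\}/n$. Consequently
$$\mathrm{Var}_\pi(\mathbf 1_A)\le\sum_{\{B,B'\}\in\partial A}\min\{\pi(B),\pi(B')\}.\tag{13}$$

**Lemma 6.1** *For $f:\mathcal B\to\{0,1\}$ and $0<\eta\le1/2$, we have $\mathrm{NS}_\eta(f)\le\eta\,I(f)$.*

*Proof.* Write $f=\mathbf 1_A$. Apply (13) to the law of $X$ given its noisy copy $Z$, and average over $Z$. An edge $\{B,B'\}\in\partial A$ contributes
$$\sum_U\min\{\Pr(X=B,Z=U),\,\Pr(X=B',Z=U)\}.$$
Let $e$ be the element of $B\setminus B'$. Bound the minimum by its first argument when $e\notin U$, and by its second when $e\in U$. The contribution is then at most $\eta(\mu(B)+\mu(B'))$. Summing over $\partial A$ gives $\eta I(f)$. □

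### 6.2 Sparse cuts of bases–exchange graphs

**Theorem 6.2** *Let $\mu$ be an SLC distribution on the bases of a matroid, and let $f:\mathcal B\to\{0,1\}$. For every $t\ge2$ there is a $J$–junta $f'$ with*
$$|J|\le\exp(Ct^2\log^2t)\qquad\text{and}\qquad\Pr(f(X)\ne f'(X))\le I(f)/t.$$

*Proof.* Theorem 4.6 and Lemma 6.1 give a set $J$ with $\mathrm{dist}_J(f)\le C\eta^{1/3}I(f)$. Take $\eta^{1/3}$ to be a sufficiently small constant multiple of $1/t$, and round $\mathbb E[f\mid X\cap J]$. □

**Corollary 6.3** *Let $A$ be a set of bases of any matroid with $|\partial A|\le K|A|$, where $K\ge1$, and let $0<\varepsilon\le1/2$. There is a set $A'\subseteq\mathcal B$ with $|A\oplus A'|\le\varepsilon|A|$, membership of which depends on at most*
$$\exp\big(C(K/\varepsilon)^2\log^2(K/\varepsilon)\big)$$
*ground set elements.*

*Proof.* Apply Theorem 6.2 to the uniform distribution, with $f=\mathbf 1_A$ and $t=2K/\varepsilon$. □

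In the presence of symmetry we can use the stronger form of Lemma 4.5, in which $J$ is empty.

**Theorem 6.4** *In the setting of Theorem 6.2, suppose that $\mu$ and $f$ are invariant under a group of permutations of $S$ whose orbits all have size at least $k\ge16$. Then*
$$I(f)\ge\frac{\log k}{C(\log\log k)^2}\,\mathrm{Var}_\mu(f).$$

*Proof.* For bounded $k$ this follows from (13). For large $k$, put
$$\kappa=\frac{2C_0(\log\log k)^2}{\log k},\qquad\eta=\kappa^3,$$
and define $g$ as in Section 4. The quantity $\|D_eg\|^2$ is constant on orbits. By Lemma 4.4,
$$\|D_eg\|^2\le\frac1{\eta k}\le k^{-1/2}\le\exp\big(-C_0\kappa^{-1}\log^2(1/\kappa)\big).$$
Lemma 4.5 with $J=\emptyset$, together with Lemma 6.1, gives $\mathrm{Var}_\mu(f)\le C\kappa I(f)$. □

We close with two examples.

**Example 6.5** *The hypercube:*

For the direct sum of $n$ pairs of parallel elements, the bases–exchange graph is the $n$–dimensional cube. The tribes function of Ben-Or and Linial [7] has variance bounded away from zero and average sensitivity $O(\log n)$. It is invariant under a group acting transitively on the pairs, and approximating it within a small constant requires $\Omega(n)$ coordinates.

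Thus Theorem 6.4 is tight up to the factor $(\log\log k)^2$, and the size of the junta in Corollary 6.3 must be at least exponential in $K$. On the cube, Friedgut obtains $\exp(O(K/\varepsilon))$. We do not know whether this smaller bound holds for all matroids. The square in our exponent comes from the slow rates in Lemma 4.5.

**Example 6.6** *Spanning trees:*

Let $G$ be a connected graph with $n$ vertices and $m$ edges. The walk described in the introduction makes each available exchange with probability $p=1/(m(n-1))$. A set $A$ of spanning trees therefore has conductance $p|\partial A|/|A|$. If $A$ contains at most half of the trees, this is at least $p$ [19, 25]. By Corollary 6.3, if the conductance is at most $Kp$, then $A$ is determined, up to $\varepsilon|A|$ trees, by $\exp(\widetilde O(K^2/\varepsilon^2))$ edges of $G$.

If $G$ is vertex–transitive, then every edge orbit has size at least $n/2$. By Theorem 6.4, every non–empty automorphism–invariant set containing at most half of the trees has conductance $\Omega(p\log n/(\log\log n)^2)$.

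It is essential here that all exchanges have the same probability, as in [25]. Consider two vertices joined by $m$ parallel edges. The walk of [3] mixes in one step, so each function changes value under it with probability at most 1. Yet the set consisting of half of the edges is far from every junta of bounded size. The unweighted bases–exchange graph detects this: there the set has expansion $m/2$.
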